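# What does repeated control by proxy reveal about a causal effect?

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Response types and probability combs
3. Causal inference by proxy
4. Repeated experiments

## 1 Introduction

There are two common ways to say that an experiment can be repeated. A *potential outcomes model* says it of individual rounds: the outcome of a round would have been the same whatever treatments were given in the others (Rubin, 2005). A *decision theoretic model* says it of distributions. Johnston (2021) formalises the second idea as *causal contractibility*. He shows that, given a hypothesis, the rounds of a contractible model are independent applications of one Markov kernel $\mathbb K$. Only the second statement is about experiments that could be run.

Many treatments cannot be imposed, and body mass index is a well-known example (Hernán and Taubman, 2008). We can only make decisions that influence them. Borrowing Johnston's term, we call this *proxy control*. Suppose that decisions $\mathsf D$ affect outcomes $\mathsf Y$ only through treatments $\mathsf X$, and that a long run of decisions produces frequencies $\mathbb P(x,y|d)$. What have we learned about the kernel $\mathbb K(y|x)$ that would govern imposed treatments?

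Under the first notion of repeatability, the answer is given by the bounds of Robins (1989), Manski (1990) and Balke and Pearl (1997). We give the complete answer under the second notion, for variables with finitely many values and a fixed hypothesis. The kernel $\mathbb K$ is compatible with $\mathbb P$ if and only if, for every distribution of $\mathsf D$,

$$
\mathbb E\log\frac{\Pr(\mathsf Y|\mathsf X)}{\mathbb K(\mathsf Y|\mathsf X)}\le I(\mathsf S;\mathsf X) \tag{1}
$$

for some random response type $\mathsf S$ that reproduces $\mathbb P$ using only responses that are possible under $\mathbb K$. The classical analysis also requires $\mathsf S$ to reproduce $\mathbb K$. Inequality (1) is exactly what is left of that requirement.

We assume throughout that imposed treatments follow $\mathbb K$ exactly, while $\mathbb P$ describes long-run frequencies. We assume no independence between hidden causes.

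- **The inequality is necessary** however the hidden state evolves, and however long the effects of earlier treatments last.
- **The inequality is sufficient**, with one model serving every adaptive decision rule. If it is always strict, that model agrees after finitely many rounds with a model whose response types are independent and identically distributed.
- **The classical bounds can fail by a wide margin.** Take a binary trial with 1% noncompliance in each arm, in which the outcome looks like an independent fair coin. The classical bounds put the average effect within $\pm0.01$. The sharp bounds are about $\pm0.165$.
- **The result extends** to any recursive structure within a round, and to finite Markov decision processes in which every observed state can be reached from every other.

## 2 Response types and probability combs

### 2.1 Section outline

We first describe one round, and then a sequence of rounds that share a hidden state. Finally we say what it means for such a sequence to have a given causal effect and given frequencies.

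The sets $D$ of decisions, $X$ of treatments and $Y$ of outcomes are finite, with $|X|\ge2$. Variables are written in sans serif. We write $H$ for entropy, $I$ for mutual information, $x_{<t}=(x_1,\dots,x_{t-1})$ and $x_{[t]}=(x_1,\dots,x_t)$. Logarithms are natural.

### 2.2 Response types

**Definition 2.1** (Response type). A *response type* is a pair $s=(g,r)$ of maps $g:D\to X$ and $r:X\to Y$. We write $s(d)=(g(d),r(g(d)))$.

**Definition 2.2** (Class of response types). A *class* is a nonempty set $S$ of response types such that $(g,r)\in S$ implies $(c,r)\in S$ for every constant map $c$. We write $R$ for the set of maps $r$ that occur in $S$.

A class records what we assume about a single round. The set of all types is a class, and so are the sets defined by monotone compliance or monotone response. So is the set of types of any recursive structural model whose variables are divided into parentless decisions, treatments and outcomes. Indeed, replacing the treatment equations by constants does not change $r$. We fix a class from now on.

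**Definition 2.3** (Reproducing and representing). A distribution $\rho$ on $S$ *reproduces* a kernel $\mathbb P$ from $D$ to $X\times Y$ if $\rho\{s:s(d)=(x,y)\}=\mathbb P(x,y|d)$. A distribution $\nu$ on $R$ *represents* a kernel $\mathbb K$ from $X$ to $Y$ if $\nu\{r:r(x)=y\}=\mathbb K(y|x)$.

Let $R(\mathbb K)$ be the set of maps with positive probability in some representation of $\mathbb K$. Let $\mathcal M(\mathbb P,\mathbb K)$ be the polytope of distributions that reproduce $\mathbb P$ and have $r\in R(\mathbb K)$ almost surely.

When all types are allowed, drawing the values $r(x)$ independently represents $\mathbb K$. This is Johnston's curried kernel. In that case $r\in R(\mathbb K)$ just means that $\mathbb K(r(x)|x)>0$ for every $x$.

We call $\mathbb P$ and $\mathbb K$ *classically compatible* if some $\rho$ reproduces $\mathbb P$ and has an $r$-marginal that represents $\mathbb K$. This is the condition of Balke and Pearl. It implies the bounds of Robins and Manski,

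$$
\mathbb P(x,y|d)\le\mathbb K(y|x). \tag{2}
$$

### 2.3 Proxy control

**Definition 2.4** (Proxy control model). A *proxy control model* is a probability space, whose random point $\mathsf W$ is the *state*, together with random maps

$$
\mathsf G_t[d_{<t}]:D\to X,\qquad \mathsf R_t[x_{<t}]\in R
$$

for all $t\ge1$, $d_{<t}$ and $x_{<t}$. A sequence of decisions produces the treatments and outcomes

$$
x_t=\mathsf G_t[d_{<t}](d_t),\qquad y_t=\mathsf R_t[x_{<t}](x_t).
$$

The *type in force*, $(\mathsf G_t[d_{<t}],\mathsf R_t[x_{<t}])$, must always belong to $S$. Imposing the treatments $x_{[n]}$ produces the outcomes

$$
\mathsf F(x_{[n]})=\big(\mathsf R_t[x_{<t}](x_t)\big)_{t\le n}.
$$

Thus nothing depends on later choices. Outcomes depend only on the state and the treatments, and not on how the treatments came about. The definition assumes neither independence nor stationarity.

A *decision rule* draws each $\mathsf D_t$ from a distribution determined by $(\mathsf D_{<t},\mathsf X_{<t},\mathsf Y_{<t})$, using randomness independent of the state.

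### 2.4 Causal effects and long-run frequencies

To treat contractible models and Markov decision processes together, we fix a finite set $Z$ of observed *contexts*, an initial context $z_1$, and an update rule $z_{t+1}=\tau(z_t,x_t,y_t)$. The kernels $\mathbb P_z$ and $\mathbb K_z$ may depend on the context. The *contractible case* is $|Z|=1$.

**Definition 2.5** (Causal effect). A model *has effect* $\mathbb K$ if, for all $n$, $x_{[n]}$ and $y_{[n]}$,

$$
\Pr\big(\mathsf F(x_{[n]})=y_{[n]}\big)=\prod_{t\le n}\mathbb K_{z_t}(y_t|x_t). \tag{3}
$$

The right side is a probability comb in Johnston's sense. It also determines what happens when treatments are imposed adaptively. For $|Z|=1$ it is the representation of a causally contractible model in his Theorem 4.6, with the hypothesis held at one value whichever treatments are imposed.

**Definition 2.6** (Displayed frequencies). A model *displays* $\mathbb P$ under a decision rule if, almost surely, for all $z,d,x,y$,

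$$
\frac1n\sum_{t\le n}[\![\mathsf Z_t=z,\mathsf D_t=d]\!]\Big([\![\mathsf X_t=x,\mathsf Y_t=y]\!]-\mathbb P_z(x,y|d)\Big)\to0 .
$$

These two properties do not imply (2). For example, take one decision and one context, and divide the rounds into pairs. Give each pair independent fair bits $\mathsf W_1,\mathsf W_2$, and let its outcomes be $\mathsf W_1$ and $\mathsf W_2\oplus x_1$. Whatever treatments are imposed, the outcomes are independent fair bits, so $\mathbb K(1|0)=1/2$. Now let the uncontrolled treatments be $x_1=1\oplus\mathsf W_2$ and $x_2=0$. The pair $(x,y)=(0,1)$ occurs in every second round and in a quarter of the first rounds. Its frequency is $5/8$.

## 3 Causal inference by proxy

### 3.1 The information constraint

**Definition 3.1** (Excess). Let $\rho\in\mathcal M(\mathbb P_z,\mathbb K_z)$ and let $\pi$ be a distribution on $D$. Draw $\mathsf S\sim\rho$ and $\mathsf D\sim\pi$ independently, and put $(\mathsf X,\mathsf Y)=\mathsf S(\mathsf D)$. The *excess* is

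$$
\phi_z(\rho,\pi)=\mathbb E\log\frac{\Pr(\mathsf Y|\mathsf X)}{\mathbb K_z(\mathsf Y|\mathsf X)}-I(\mathsf S;\mathsf X).
$$

**Lemma 3.2** (Two forms of the excess). *With $q$ ranging over kernels from $X\times Y$ to the support of $\rho$,*

$$
\phi_z(\rho,\pi)=-\mathbb E\log\mathbb K_z(\mathsf Y|\mathsf X)-H(\mathsf X,\mathsf Y)+H(\mathsf X|\mathsf S), \tag{4}
$$

$$
-\phi_z(\rho,\pi)=\max_q\ \mathbb E\log\frac{q(\mathsf S|\mathsf X,\mathsf Y)\,\mathbb K_z(\mathsf Y|\mathsf X)}{\rho(\mathsf S)}. \tag{5}
$$

*The excess is finite, continuous, affine in $\rho$ and concave in $\pi$.*

*Proof.* Expanding the definition gives (4). Since $\mathsf Y$ is a function of $(\mathsf S,\mathsf X)$, the last two terms of (4) sum to $-I(\mathsf S;\mathsf X,\mathsf Y)$. Gibbs' inequality then gives (5), with the maximum at the conditional distribution of $\mathsf S$. In (4) only the last term depends on $\rho$, and it is affine. In (5) we have a maximum of linear functions of $\pi$. ∎

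Let $\mathbb T(z'|z,d)$ be the probability under $\mathbb P_z(\cdot|d)$ that the next context is $z'$. We call $\mathbb P$ *connected* if the chain of contexts under uniformly random decisions is irreducible. A decision rule is *positive stationary* if it draws $\mathsf D_t$ from $\pi_{\mathsf Z_t}$, for fixed strictly positive distributions $\pi_z$.

**Definition 3.3** (Average excess). An *occupation measure* is a distribution $\mu$ on $Z\times D$ whose marginal satisfies $\mu(z')=\sum_{z,d}\mu(z,d)\mathbb T(z'|z,d)$. Put

$$
\Gamma(\mu)=\sum_z\mu(z)\min_{\rho\in\mathcal M(\mathbb P_z,\mathbb K_z)}\phi_z\big(\rho,\mu(\cdot|z)\big),\qquad \Gamma^*=\max_\mu\Gamma(\mu).
$$

If some $\mathcal M(\mathbb P_z,\mathbb K_z)$ is empty, we set $\Gamma=+\infty$ everywhere.

For connected $\mathbb P$, positive stationary rules correspond bijectively to strictly positive occupation measures. In the contractible case every $\mathbb P$ is connected, $\mu$ is any distribution on $D$, and $\Gamma^*\le0$ is condition (1).

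**Theorem 3.4** (Compatibility of frequencies and effects). *Let $D,X,Y,Z$ be finite with $|X|\ge2$, let $S$ be a class, and let $\mathbb P$ be connected.*

1. *Fix a positive stationary rule with occupation measure $\mu$. Some proxy control model has effect $\mathbb K$ and displays $\mathbb P$ under this rule if and only if $\Gamma(\mu)\le0$.*
2. *Some proxy control model has effect $\mathbb K$ and displays $\mathbb P$ under every decision rule if and only if $\Gamma^*\le0$.*
3. *If $\Gamma^*<0$, the model in part 2 can be chosen to have the following further property. Its state contains independent types $\mathsf S_{t,z}\sim\rho_z$, where $\rho_z$ reproduces $\mathbb P_z$. Those with $t>n$ play no part in the first $n$ rounds. There are constants $C,c>0$ such that, under every decision rule,*

$$
\Pr\big((\mathsf X_t,\mathsf Y_t)=\mathsf S_{t,\mathsf Z_t}(\mathsf D_t)\text{ for all }t>n\big)\ge1-Ce^{-cn}.
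$$

*Proof.* See Sections 4.1 and 4.2. ∎

By part 3, the whole infinite experiment after round $n$ is exponentially close in total variation to one driven by $\mathbb P$. Knowing that the data eventually look independent therefore excludes no effect with $\Gamma^*<0$.

In the contractible case, either of two further assumptions restores classical compatibility. The first is that round one already has law $\mathbb P$. The first type in force then reproduces $\mathbb P$ and represents $\mathbb K$, so the initial rounds cannot be dropped from part 3.

The second is that imposed treatments can be *interleaved* with the other decisions without changing any frequencies. That is, $D$ contains for each $x$ a decision $d_x$ with $\mathbb P(x,y|d_x)=\mathbb K(y|x)$. Any $\rho$ that reproduces $\mathbb P$ then represents $\mathbb K$.

### 3.2 Examples of compatible effects

We allow all response types in this subsection. We call $\mathbb K$ *compatible* with $\mathbb P$ if the model in part 2 exists.

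**Corollary 3.5** (Observational data). *If $|D|=1$ and $\mathbb P$ is connected with stationary distribution $\mu$, then $\mathbb K$ is compatible if and only if*

$$
\sum_z\mu(z)\sum_{x,y}\mathbb P_z(x,y)\log\frac{\mathbb P_z(x,y)}{\mathbb K_z(y|x)}\le0 .
$$

*Proof.* The sets $\mathcal M(\mathbb P_z,\mathbb K_z)$ are all nonempty exactly when the sum is finite. In (4) we have $H(\mathsf X|\mathsf S)=0$. ∎

Inequality (2) requires every logarithm in this sum to be nonpositive. Here only their average is constrained. Variation of the treatment in one context can pay for confounding in another, even one where the observed treatment never varies.

**Corollary 3.6** (Two decisions). *In the contractible case with $D=\{0,1\}$, put*

$$
e_x=\sum_y\big|\mathbb P(x,y|0)-\mathbb P(x,y|1)\big|,\qquad \kappa=\max\Big\{\tfrac12\sum_xe_x,\ \max_xe_x\Big\}.
$$

*Write $\mathbb P_p=(1-p)\mathbb P(\cdot|0)+p\,\mathbb P(\cdot|1)$ and let $H_2$ be binary entropy. Then $\mathbb K$ is compatible if and only if both of the following hold:*

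$$
\sum_y\max_d\mathbb P(x,y|d)\le1\quad\text{for all }x, \tag{6}
$$

$$
\sum_{x,y}\mathbb P_p(x,y)\log\frac{\mathbb P_p(x,y)}{\mathbb K(y|x)}+\kappa H_2(p)\le0\quad\text{for all }p\in[0,1]. \tag{7}
$$

Condition (6) is the instrumental inequality of Pearl (1995).

*Proof.* We may assume that $\mathbb K(y|x)>0$ whenever some $\mathbb P(x,y|d)>0$, since otherwise both compatibility and (7) fail. We have $H(\mathsf X|\mathsf S)=kH_2(p)$ with $k=\rho\{g(0)\ne g(1)\}$. By (4), it remains to minimise $k$.

Choosing $\rho$ amounts to coupling $\mathbb P(\cdot|0)$ and $\mathbb P(\cdot|1)$ so that equal treatments have equal outcomes. Let $c_x=\sum_y\min_d\mathbb P(x,y|d)$, so that $\sum_xc_x=1-\frac12\sum_xe_x$. Let $m_x\in[0,c_x]$ be the probability that both treatments equal $x$, so that $k=1-\sum_xm_x$. By Hall's theorem, the remaining masses can be coupled with unequal treatments exactly when

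$$
e_x+2(c_x-m_x)\le k\quad\text{for all }x. \tag{8}
$$

These constraints imply $k\ge\kappa$. As $k\le1-m_x$, they also imply $c_x+e_x\le1$, which is (6).

Conversely, assume (6). If $\kappa=\frac12\sum_xe_x$, take $m=c$. Otherwise $\kappa=e_{x^*}$ for some $x^*$. Take $m_{x^*}=c_{x^*}$ and reduce the other $m_x$ until $k=e_{x^*}$, which (6) permits. The left sides of (8) sum to $2k$ and the one at $x^*$ equals $k$, so (8) holds. ∎

Consider a binary trial in which $\mathsf X$ differs from $\mathsf D$ with probability $\varepsilon\le\frac12$ in each arm, and the outcome has the frequencies of an independent fair coin. Let $\delta=\mathbb K(1|1)-\mathbb K(1|0)$. Inequality (2) gives $|\delta|\le\varepsilon$.

Here $\kappa=1-2\varepsilon$. The right side of (1) is $H_2(\varepsilon+\kappa p)-\kappa H_2(p)$. It is convex and symmetric in $p$, so its minimum is $2\varepsilon\log2$, at $p=\frac12$. By convexity, the left side at $p=\frac12$ is at least $-\frac12\log(1-\delta^2)$. It takes this value for every $p$ when the two probabilities $\mathbb K(1|x)$ are $(1\pm\delta)/2$. The compatible effects are therefore exactly those with

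$$
|\delta|\le\sqrt{1-16^{-\varepsilon}} .
$$

The uncertainty due to noncompliance is of order $\sqrt\varepsilon$ instead of $\varepsilon$.

### 3.3 Causal models similar to proxy control models

Definition 2.4 is a sequential form of the *limited unresponsiveness* of Heckerman and Shachter (1995). Johnston (2021) asks whether that notion corresponds to a conditional independence. Theorem 3.4 shows that, as a relation between long-run frequencies and a repeatable effect, it corresponds to an inequality.

Dawid (2003) derives the Balke–Pearl bounds with a latent variable in place of potential outcomes. Song et al. (2024) give the sharp characterisation for all finite alphabets, and show that five formulations of the instrumental assumptions agree. These models concern one round, with one distribution of the hidden variables serving both regimes. Owusu and Avila Márquez (2026) extend instrumental assumptions to interference in outcomes, by restricting how treatments are assigned. For Markov decision processes, Kallus and Zhou (2020) obtain bounds for confounders without memory, and Bruns-Smith (2021) shows that persistent confounding is much harder. We allow arbitrary memory and assume (3) instead.

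For a classically compatible pair, (1) follows from data processing. It is related to the bounds on selection bias of Russo and Zou (2016). Jiang et al. (2023) and Breunig (2026) adopt information constraints as sensitivity assumptions. Here the constraint is derived, it has no free parameter, and it is sufficient.

Gossner et al. (2006) and Cuff and Zhao (2011) characterise the frequencies attainable when actions also carry messages. They place no condition like (3) on the response to other action sequences. Our construction borrows two further ideas. One is from authentication theory, where the mutual information between a message and a key controls the chance of impersonation (Simmons, 1985). The other is from steganography, where hidden behaviour must leave the visible distribution unchanged (Cachin, 2004).

## 4 Repeated experiments

### 4.1 Constraints satisfied by every model

Fix a model with effect $\mathbb K$ and a positive stationary rule $\pi$. Let $\mathsf S_t=(\mathsf g_t,\mathsf r_t)$ be the type in force, and let $\mathcal F_t=\sigma(\mathsf W,\mathsf D_{[t]})$. The pair $(\mathsf Z_t,\mathsf S_t)$ is $\mathcal F_{t-1}$-measurable, and $\mathsf D_t$ has conditional law $\pi_{\mathsf Z_t}$ given $\mathcal F_{t-1}$. The conditional probability of the treatment that occurs is therefore

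$$
\mathsf b_t=\pi_{\mathsf Z_t}\{d:\mathsf g_t(d)=\mathsf X_t\}.
$$

**Lemma 4.1** (Likelihood bound). *Almost surely $\mathsf r_t\in R(\mathbb K_{\mathsf Z_t})$ for all $t$. For any distributions $Q_z$ on $X\times Y$, the variable*

$$
\mathsf L_n=\prod_{t\le n}\frac{Q_{\mathsf Z_t}(\mathsf X_t,\mathsf Y_t)}{\mathbb K_{\mathsf Z_t}(\mathsf Y_t|\mathsf X_t)\,\mathsf b_t}
$$

*has expectation at most 1.*

*Proof.* Fix a history $(x_{<t},y_{<t})$ for which the event $\mathsf F(x_{<t})=y_{<t}$ has positive probability. By (3), the law of $\mathsf R_t[x_{<t}]$ given this event represents $\mathbb K_{z_t}$. So on this event $\mathsf R_t[x_{<t}]\in R(\mathbb K_{z_t})$ almost surely. There are countably many histories, and $\mathsf Y_{<t}=\mathsf F(\mathsf X_{<t})$. This proves the first claim, and shows that the denominators are positive.

For fixed $x_t$ we have $\mathbb E\big[[\![\mathsf X_t=x_t]\!]/\mathsf b_t\,\big|\,\mathcal F_{t-1}\big]\le1$. Iterating gives, for fixed $x_{[n]}$,

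$$
\mathbb E\Big[\frac{[\![\mathsf X_{[n]}=x_{[n]}]\!]}{\mathsf b_1\cdots\mathsf b_n}\,\Big|\,\mathsf W\Big]\le1 .
$$

On the event $\mathsf X_{[n]}=x_{[n]}$, the other factors of $\mathsf L_n$ are functions of $\mathsf F(x_{[n]})$, and hence of $\mathsf W$. Sum over the histories of positive probability and use (3):

$$
\mathbb E\mathsf L_n\le\sum_{x_{[n]},y_{[n]}}\Pr\big(\mathsf F(x_{[n]})=y_{[n]}\big)\prod_t\frac{Q_{z_t}(x_t,y_t)}{\mathbb K_{z_t}(y_t|x_t)}\le\sum_{x_{[n]},y_{[n]}}\prod_tQ_{z_t}(x_t,y_t)\le1 .\qquad∎
$$

*Proof of Theorem 3.4, only if.* Suppose that the model displays $\mathbb P$ under $\pi$. By Lemma 4.1, Markov's inequality and the Borel–Cantelli lemma, almost surely

$$
\limsup_n\tfrac1n\log\mathsf L_n\le0 \tag{9}
$$

for all strictly positive rational $Q$ at once. By the strong law for bounded martingale differences, almost surely

$$
\frac1n\sum_{t\le n}[\![\mathsf Z_t=z,\mathsf S_t=s]\!]\big([\![\mathsf D_t=d]\!]-\pi_z(d)\big)\to0 .
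$$

Fix a sample point at which these statements, Definition 2.6 and the first claim of Lemma 4.1 all hold. Along a subsequence, the frequencies of $(\mathsf Z_t,\mathsf S_t,\mathsf D_t)$ converge to a limit of the form $m(z)\rho_z(s)\pi_z(d)$.

The variables $\mathsf Z_t$ and $\mathsf Z_{t+1}$ have the same limiting frequencies. By Definition 2.6, $m$ is therefore stationary for the irreducible chain $\sum_d\pi_z(d)\mathbb T(\cdot|z,d)$. Hence $m(z)\pi_z(d)=\mu(z,d)>0$. Definition 2.6 now shows that $\rho_z$ reproduces $\mathbb P_z$, and Lemma 4.1 gives $\rho_z\in\mathcal M(\mathbb P_z,\mathbb K_z)$.

Each summand of $\log\mathsf L_n$ is a bounded function of $(\mathsf Z_t,\mathsf S_t,\mathsf D_t)$. Thus (9) gives

$$
\sum_z\mu(z)\Big(\mathbb E\log Q_z(\mathsf X,\mathsf Y)-\mathbb E\log\mathbb K_z(\mathsf Y|\mathsf X)+H(\mathsf X|\mathsf S)\Big)\le0,
$$

where the term for $z$ is computed under $\rho_z\otimes\pi_z$. Let $Q_z$ tend to the law of $(\mathsf X,\mathsf Y)$. By (4), $\Gamma(\mu)\le0$. This proves necessity in part 1.

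In part 2 we obtain $\Gamma(\mu)\le0$ for every strictly positive occupation measure. These are dense among all occupation measures, and $\Gamma$ is continuous. So $\Gamma^*\le0$. ∎

### 4.2 Representations of compatible frequencies and effects

The model we construct keeps a score of how well the treatments so far agree with its hidden state. When the score is high, it responds according to $\mathbb P$. Under imposed treatments a high score is unlikely, even given all the outcomes so far, and the remaining states can compensate for it exactly. Under proxy control the score stays high in almost every round.

We first choose the score. Given $\rho_z\in\mathcal M(\mathbb P_z,\mathbb K_z)$ and kernels $q_z$ as in (5), define for $s$ in the support of $\rho_z$

$$
\xi_z(s,x,y)=\log\frac{q_z(s|x,y)\,\mathbb K_z(y|x)}{\rho_z(s)},\qquad w(z,d)=\sum_s\rho_z(s)\,\xi_z(s,s(d)).
$$

The value $-\infty$ is allowed. For $h:Z\to\mathbb R$, put

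$$
w_h(z,d)=w(z,d)+\sum_{z'}\mathbb T(z'|z,d)h(z')-h(z).
$$

We use the minimax theorem in the following form (Sion, 1958). Take a continuous real function on a product of two convex subsets of Euclidean spaces, one of them compact. If it is convex in the minimised argument and concave in the maximised one, then the infimum and supremum commute.

**Lemma 4.2** (Choice of score). *If $\Gamma^*\le0$, there are $\rho,q,h$ with $w$ finite and $w_h(z,d)\ge-\Gamma^*$ for all $z,d$. If $\Gamma(\mu)\le0$ for the occupation measure of a positive stationary rule $\pi$, there are $\rho,q,h$ with $w$ finite and $\sum_d\pi_z(d)w_h(z,d)=-\Gamma(\mu)$ for all $z$.*

*Proof.* Let $f(\rho,\mu)=\sum_z\mu(z)\phi_z(\rho_z,\mu(\cdot|z))$. This is continuous and affine in $\rho$. By (5),

$$
-f(\rho,\mu)=\sup_q\sum_{z,d}\mu(z,d)w(z,d),
$$

so $f$ is concave in $\mu$. The supremum is unchanged if we restrict it to strictly positive $q$.

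Suppose that $\Gamma^*\le0$. The minimax theorem gives one $\rho$ with $f(\rho,\mu)\le\Gamma^*$ for all $\mu$. Applying it again, to $\mu$ and strictly positive $q$, gives

$$
\sup_q\min_\mu\sum_{z,d}\mu(z,d)w(z,d)\ge-\Gamma^* .
$$

With the convention $0\cdot(-\infty)=0$, the inner minimum is upper semicontinuous on the compact set of all $q$. So some $q$ attains a value of at least $-\Gamma^*$. For this $q$, the function $w$ is finite, because a strictly positive occupation measure exists. The minimum over $\mu$ is a linear program with dual $\max_h\min_{z,d}w_h(z,d)$, as in the theory of average rewards (Puterman, 1994). This gives $h$.

For a single rule, choose each $\rho_z$ to minimise $\phi_z(\cdot,\pi_z)$ and each $q_z$ to attain (5). Then $w$ is finite and has $\mu$-mean $-\Gamma(\mu)$. The required identity for $h$ is the Poisson equation of a finite irreducible chain, so it has a solution. ∎

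Fix $\rho,q,h$ from Lemma 4.2. Averaging representations gives a distribution $\nu_z$ that represents $\mathbb K_z$ and has support $R(\mathbb K_z)$. Choose $\eta\in(0,\frac14]$ no greater than any positive atom of any $\nu_z$. Write $\rho'_z$ for the $r$-marginal of $\rho_z$. For $0\le a\le\eta$,

$$
\nu_{z,a}=\frac{\nu_z-a\rho'_z}{1-a}
$$

is a distribution on $R$, and $\nu_{z,a}\le\nu_z/(1-\eta)$. Put

$$
\theta=\log(1/\eta),\qquad\beta=\log\big((1-\eta)|X|\big)>0,\qquad\omega=\max h-\min h,
$$

and choose an integer $L\ge1$ with $L\beta\ge2\omega$.

**Definition 4.3** (Switching model). The state consists of independent variables $\mathsf S_{t,z}\sim\rho_z$, $\mathsf C_t$ uniform on $X$, and $\mathsf U_t$ uniform on $[0,1]$. For each treatment sequence we define types, outcomes, contexts and scores $\mathsf M_t\in[-\infty,\infty)$ recursively, starting from $\mathsf M_0=0$.

Round $t$ is *active* if $\mathsf M_u\ge\theta$ whenever $\max(0,t-L)\le u<t$. Otherwise it is *passive*. Let $a(x_{<t},y_{<t})$ be the probability that round $t$ is active when $x_{<t}$ is imposed, conditional on $\mathsf F(x_{<t})=y_{<t}$. Set it to zero if that event is null. Write $z$ for the current context.

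- In an active round the type is $\mathsf S_{t,z}$. The score changes by $\xi_z(\mathsf S_{t,z},x_t,y_t)$.
- In a passive round the type is $(\mathsf C_t,r)$. Here $\mathsf C_t$ is read as a constant map, and $r$ is drawn from $\nu_{z,a(x_{<t},y_{<t})}$ using $\mathsf U_t$. The score increases by $\beta$ if $x_t=\mathsf C_t$, and becomes $-\infty$ otherwise.

The second component of the type is $\mathsf R_t[x_{<t}]$. Its first component, at the treatment history produced by $d_{<t}$, is $\mathsf G_t[d_{<t}]$.

The definition requires $a\le\eta$. We establish this in the same induction that gives the effect.

**Lemma 4.4** (Exact compensation). *The switching model is a well defined proxy control model with effect $\mathbb K$.*

*Proof.* Fix a history. Write $E_t$ for the event $\mathsf F(x_{[t]})=y_{[t]}$, and put $k_t=\prod_{u\le t}\mathbb K_{z_u}(y_u|x_u)$. We prove by induction, for all histories together, that

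$$
\Pr(E_t)=k_t,\qquad\mathbb E\big[e^{\mathsf M_t};E_t\big]\le k_t. \tag{10}
$$

Both statements hold at $t=0$. Assume them at $t-1$. If $k_{t-1}=0$ there is nothing to prove. Otherwise, an active round has $e^{\mathsf M_{t-1}}\ge1/\eta$, so Markov's inequality gives $a=a(x_{<t},y_{<t})\le\eta$. Round $t$ is therefore well defined, and its type belongs to $S$ by Definition 2.2.

Write $z=z_t$. The state variables with index $t$ are independent of the earlier ones. Given $E_{t-1}$, the map $\mathsf R_t[x_{<t}]$ consequently has law

$$
a\rho'_z+(1-a)\nu_{z,a}=\nu_z .
$$

This proves the first statement in (10).

For the second, condition on all earlier state variables. It suffices to show that the exponential of the change in score, times the indicator of the outcome $y_t$, has expectation at most $\mathbb K_z(y_t|x_t)$. In an active round this expectation is

$$
\sum_{s=(g,r):\ r(x_t)=y_t}q_z(s|x_t,y_t)\,\mathbb K_z(y_t|x_t)\le\mathbb K_z(y_t|x_t).
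$$

In a passive round it is

$$
\frac{e^\beta}{|X|}\,\nu_{z,a}\{r:r(x_t)=y_t\}\le\mathbb K_z(y_t|x_t).\qquad∎
$$

*Proof of Theorem 3.4, if, and part 3.* For part 1, run the switching model under the given rule and put $\gamma=-\Gamma(\mu)$. For parts 2 and 3, run it under any rule and put $\gamma=-\Gamma^*$. In both cases $\gamma\ge0$.

Let $\mathcal H_t$ be generated by the decisions and state variables with indices at most $t$. The types $\mathsf S_{t,z}$ are independent of $(\mathcal H_{t-1},\mathsf D_t)$. Put $\mathsf V_t=\mathsf M_t+h(\mathsf Z_{t+1})$.

*Active rounds.* Here $(\mathsf X_t,\mathsf Y_t)=\mathsf S_{t,\mathsf Z_t}(\mathsf D_t)$. The increment of $\mathsf V$ is bounded because $w$ is finite. By Lemma 4.2, its mean given $\mathcal H_{t-1}$ is at least $\gamma$. Let $\mathsf N_n$ be the sum of the centred increments over the active rounds up to $n$. This is a martingale, and its increments have a bound that does not depend on the rule.

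*Passive rounds.* Here $\mathsf X_t=\mathsf C_t$, so the score increases by $\beta$. Over $\ell$ consecutive passive rounds, $\mathsf V$ increases by at least $\ell\beta-\omega$. If $\mathsf M_u<\theta$, then rounds $u+1,\dots,u+L$ are all passive. So every completed run of passive rounds has length $\ell\ge L$, and it increases $\mathsf V$ by at least $\ell\beta/2$.

Let $\mathsf B_n$ be the number of passive rounds up to $n$. Allowing $\omega$ for an unfinished run, and $\omega$ for passing from $\mathsf V$ to $\mathsf M$, we obtain

$$
\mathsf M_n\ge\gamma(n-\mathsf B_n)+\tfrac\beta2\mathsf B_n+\mathsf N_n-2\omega. \tag{11}
$$

The last passive round up to $n$ comes at most $L$ rounds after a time $u$ with $\mathsf M_u<\theta$. Applying (11) at $u$ gives

$$
\mathsf B_n\le L+\frac2\beta\Big(\theta+2\omega+\max_{u\le n}|\mathsf N_u|\Big).
$$

By the martingale strong law, $\mathsf B_n/n\to0$ almost surely. The same law gives the limit in Definition 2.6 with $\mathsf S_{t,\mathsf Z_t}(\mathsf D_t)$ in place of $(\mathsf X_t,\mathsf Y_t)$. These differ only in passive rounds, so the model displays $\mathbb P$.

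Finally, suppose that $\gamma>0$. By (11), $\mathsf M_u<\theta$ implies

$$
-\mathsf N_u>\min(\gamma,\beta/2)\,u-\theta-2\omega .
$$

By the Azuma–Hoeffding inequality, the probability of this event is exponentially small in $u$, uniformly over rules. A passive round after $n$ requires it to occur for some $u>n-L$. Summing over $u$ proves part 3. ∎

Unbounded memory is not essential to the failure of the classical bounds. In the contractible case with $\Gamma^*<0$, restart the switching model with fresh randomness every $m$ rounds. The effect is still $\mathbb K$, and no treatment influences anything $m$ or more rounds later. The expected number of passive rounds between restarts is bounded. The long-run frequencies therefore differ from $\mathbb P$ by $O(1/m)$.

### 4.3 Proxy control and classical statistics

The variable $\mathsf L_n$ cannot be observed, because $\mathsf b_t$ depends on the state. Linear programming duality supplies an observable substitute.

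**Theorem 4.5** (Testing a causal effect). *In the contractible case, let the decisions be drawn independently from a strictly positive $\pi$. Fix a strictly positive distribution $Q$ on $X\times Y$ and a real function $\psi$ on $D\times X\times Y$. Suppose that, with $\mathsf D\sim\pi$,*

$$
\mathbb E\,\psi(\mathsf D,s(\mathsf D))\le H(g(\mathsf D))
$$

*for every $s=(g,r)\in S$ with $r\in R(\mathbb K)$. Put $v=\max\psi-\min\psi-\log\min_d\pi(d)$. Then, for every model with effect $\mathbb K$, every $n$ and every $\alpha\in(0,1)$, the event*

$$
\sum_{t\le n}\Big(\log\frac{Q(\mathsf X_t,\mathsf Y_t)}{\mathbb K(\mathsf Y_t|\mathsf X_t)}+\psi(\mathsf D_t,\mathsf X_t,\mathsf Y_t)\Big)>\log\frac2\alpha+v\sqrt{\frac n2\log\frac2\alpha}
$$

*has probability at most $\alpha$. If $\Gamma(\pi)>0$ for a kernel $\mathbb P$, then $Q$ and $\psi$ can be chosen so that this event occurs for all large $n$ on any data with limiting frequencies $\pi(d)\mathbb P(x,y|d)$.*

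*Proof.* The statistic equals

$$
\log\mathsf L_n+\sum_{t\le n}\big(\psi(\mathsf D_t,\mathsf X_t,\mathsf Y_t)+\log\mathsf b_t\big).
$$

By Lemma 4.1, the first term exceeds $\log(2/\alpha)$ with probability at most $\alpha/2$. The summands in the second term lie in an interval of length $v$, and have nonpositive mean given $\mathcal F_{t-1}$. The Azuma–Hoeffding inequality accounts for the remaining $\alpha/2$.

Maximising the mean of $\psi$ under $\pi(d)\mathbb P(x,y|d)$ is dual to minimising $H(\mathsf X|\mathsf S)$ over $\mathcal M(\mathbb P,\mathbb K)$. Since $\psi=0$ is feasible, the values agree, and the maximisation is unbounded if that set is empty. Take $Q$ close to the law of $(\mathsf X,\mathsf Y)$. By (4), we can then choose $\psi$ so that the summands of the statistic have positive, possibly infinite, mean. The threshold is only $O(\sqrt n)$. ∎
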